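\documentclass[11pt,reqno]{amsart}
\usepackage[shortlabels]{enumitem}
\usepackage{mathtools,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\tp}{{\scriptscriptstyle\mathsf{T}}}
\newcommand{\ha}{{\scriptscriptstyle\mathsf{H}}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title[Lower bounds via Galois groups]{Lower bounds for real roots, definiteness, and well-conditioned inversion via Galois groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

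\begin{abstract}
Frobenius inversion reduces the inversion of a matrix over a quadratic extension to a few matrix operations over the base field, and it doubles as a test of positive definiteness. We study the cost of both tasks in degree $d$, counting multiplications and divisions. Our main result is that a finite deterministic computation tree with constants in the base field needs at least $\log_2\lvert G\rvert$ such operations to test definiteness over a totally real extension with Galois group $G$. The same argument applies to trees with arbitrary real constants. It shows that $\log_2(\lfloor d/2\rfloor!)$ operations are needed to decide whether a real polynomial of even degree $d$ has a real root, whether a real polynomial of degree $d$ is real-rooted or Hurwitz stable, and whether a $d\times d$ symmetric Toeplitz matrix is positive definite. These problems therefore have multiplicative complexity $\Theta(d\log d)$, and the fast versions of the Sturm and Routh--Hurwitz tests are optimal in this measure up to a constant factor. For $G=S_d$ we also show that inverting positive definite matrices takes $\Theta(d\log d)$ matrix multiplications and inversions, among branch-free algorithms with scalar constants that invert only matrices whose condition numbers are at most a constant times a fixed power of that of the input. By comparison, a matrix product takes at most $2d-1$.
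\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Our starting point is the work of Dai, Lim, and Ye \cite{DLY} on the \emph{Frobenius inversion} formula
\begin{equation}\label{eq:frob}
(A+\xi B)^{-1}=(A+\tau BA^{-1}B)^{-1}(I-\xi BA^{-1}),\qquad \xi^2=-\tau .
\end{equation}
It inverts a matrix over a quadratic extension $\Bbbk[\xi]$ with two inversions and three multiplications of matrices over $\Bbbk$. They iterate it along towers of quadratic extensions, which in degree $d=2^m$ takes $d$ inversions and $3(3^m-2^m)$ multiplications. They also study the conditioning of the two matrices that get inverted, and show that both are positive definite when the input is a Hermitian positive definite complex matrix. The converse holds for Hermitian inputs too, so \eqref{eq:frob} also tests definiteness.

The question behind \cite{DLY} is how much it must cost to do linear algebra over an extension field using only the base field. Over an infinite field, multiplication in degree $d$ takes at most $2d-1$ products, by interpolation. We will show that definiteness testing and well-conditioned inversion can be harder by an unbounded factor, and that the obstruction is the Galois group. Throughout, \emph{cost} means the number of multiplications and divisions, with linear operations and comparisons free.

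We first extend \eqref{eq:frob} to every separable extension of an infinite field, with $d$ inversions and $O(d\log d)$ multiplications (Section~\ref{sec:upper}). We then prove our main result (Theorem~\ref{thm:galois} and Corollary~\ref{cor:field}). Any computation tree over $\Bbbk\subseteq\RR$ that tests positive definiteness over a totally real extension with Galois group $G$ satisfies
\begin{equation}\label{eq:main}
\text{cost}\ \ge\ \log_2\lvert G\rvert .
\end{equation}
For $G=S_d$ this is $d\log_2 d-O(d)$, which matches the upper bound up to a constant factor. With real constants the same problem has cost zero.

Although \eqref{eq:main} restricts the constants, its most interesting consequences do not. A tree has finitely many constants, so its input can always encode an extension with group $S_m$ of the field they generate. In this way we obtain, for trees with \emph{arbitrary real constants} (Theorem~\ref{thm:classical}),
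\begin{equation}\label{eq:roots}
\text{cost of deciding if a real polynomial of even degree $d$ has a real root}\ \ge\ \log_2\bigl((d/2)!\bigr).
\end{equation}
The same bound, with $\lfloor d/2\rfloor$ for $d/2$, holds for real-rootedness, Hurwitz stability, and positive definiteness of symmetric Toeplitz and Hankel matrices. Each of these problems has cost $\Theta(d\log d)$. We are not aware of an earlier superlinear lower bound for any of them.

Lastly we return to inversion (Section~\ref{sec:inv}). Consider a totally real extension with group $S_d$ and a branch-free algorithm that inverts positive definite matrices $X$ of a fixed order $n\ge2$ by matrix operations over $\Bbbk$. If each matrix that it inverts has condition number at most $C\kappa(X)^K$, then its cost is at least $d\log_{81}(d/(221K))$, whatever the constant $C$. The algorithm of Section~\ref{sec:upper} has $K=1$, so it is optimal in this class up to a constant factor for each fixed $K\ge1$. There is a similar bound, with real constants, for Toeplitz and Hankel solvers that avoid small pivots.

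\subsection{Why counting components does not help}

The standard lower bound for computation trees counts connected components \cite{BenOr}. But the monic polynomials of even degree with no real root form a convex set. Restricting to an affine subspace does not help either. If $f$ has a real root, that root is a certificate. If it has none, a representation $f=p^2+q^2+c$ with $c>0$ is a certificate. Either can be checked at cost $O(d)$, so the yes-instances and the no-instances in any affine subspace have only $2^{O(d)}$ components. Inversion is similar, as an inverse is checked with one product. A superlinear bound has to come from the intermediate results of the algorithm.

\subsection{Why Galois groups do}

Each set above has corners that look like the orthant $x_1>0,\dots,x_m>0$. For positive polynomials these are the polynomials with $m$ real double roots. To certify that a point near the corner lies inside, a tree has to test $m$ functions whose leading monomials in $x$ are multiplicatively independent. On the other hand, the $m$ walls of the corner are Galois conjugate, so every polynomial available to the tree has a symmetric set of exponents. These two facts force the $m$ test functions to take the same values at $\lvert G\rvert$ isolated points, and B\'ezout's inequality gives \eqref{eq:main}.

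\subsection*{Caveat}

Our trees are finite and deterministic, and they do not take square roots. Our matrix algorithms treat matrices as black boxes, with no access to entries and no constant matrices other than multiples of $I$. The lower bounds apply a fortiori to the total number of operations, but the matching upper bounds are only for cost as defined above. We do not prove a superlinear bound for inversion without the hypothesis on conditioning. For towers of quadratic extensions $\lvert G\rvert\le 2^{d-1}$, and \eqref{eq:main} is only linear.

\subsection{Previous works}

The operation counts in \cite[Sections~2.3 and 2.4]{DLY} concern quadratic extensions and towers of them, and \cite{CUY} treats quaternions. We always count multiplications and inversions together, because one can be traded for the other. Indeed, if $(A+iB)^{-1}=Y-iZ$, then for generic real $A,B$,
\[
Y\pm Z=\bigl(A\pm B-2(A^{-1}\pm B^{-1})^{-1}\bigr)^{-1},
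\]
as one checks after reducing to $A=I$. So the assertion in \cite[Section~2.3]{DLY} that three multiplications are needed regardless of the number of inversions fails for generic inputs. We make no use of it.

The closest earlier lower bounds are due to Strassen. He introduced the degree bound and applied it to the elementary symmetric functions, where $d!$ is the size of a fiber \cite{Strassen73}. He later proved that the Knuth--Schönhage algorithm is optimal for computing \emph{all} quotients in the Euclidean algorithm \cite{Strassen83}. Lickteig and Roy studied the complexity of the quotients and of the signs of the remainders over the reals \cite{LR96}, and gave fast algorithms for the Cauchy index \cite{LR01}. A lower bound for computing the Sturm sequence leaves open whether real roots can be detected more cheaply in some other way, which is what \eqref{eq:roots} rules out. Bounds for problems whose input is a list of roots, such as element distinctness \cite{BenOr}, do not transfer either, since passing from roots to coefficients already has cost of order $d\log d$.

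Rabin \cite{Rabin} showed that certifying $m$ independent linear inequalities takes $m$ tests; see also \cite{MPR}. The parity argument in Step~2 of the proof of Theorem~\ref{thm:galois} is a form of the fan argument used for such statements in real algebraic geometry \cite{ABR}. What we add is that Galois conjugation turns this count of $m$ tests into a degree of $\lvert G\rvert$. Galois groups have been used in a different way to show that outputs require root extractions of high degree \cite{BDEG,Duff}.

The recursion in Section~\ref{sec:upper} is the familiar one behind superfast Hankel solvers \cite{BGY}, with matrix coefficients, and we claim no novelty for the technique. Lemma~\ref{lem:vertices} goes back to Mkrtchyan and Yuzhakov \cite{MY}. Lower bounds on operation counts under numerical requirements go back to Miller's work on matrix multiplication \cite{Miller}.

\subsection{Notations and conventions}\label{sec:model}

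A \emph{program} over a field $\Bbbk$ with inputs $a_1,\dots,a_N$ is a sequence of \emph{steps}
\[
u_r=\ell_r\ell_r'\quad\text{or}\quad u_r=\ell_r(\ell_r')^{-1},\qquad r=1,\dots,s,
\]
where $\ell_r,\ell_r'$ are affine forms over $\Bbbk$ in the inputs and $u_1,\dots,u_{r-1}$. The outputs are affine forms in the inputs and $u_1,\dots,u_s$, and the \emph{cost} is $s$. In a step of the second kind we call $\ell_r'$ a \emph{pivot}. The program is \emph{executable} at an input if no pivot vanishes there.

For $\Bbbk\subseteq\RR$, a \emph{tree} over $\Bbbk$ is a finite rooted tree whose inner nodes are steps or \emph{tests} and whose leaves accept or reject. A test branches on the sign ($+$, $0$, or $-$) of an affine form over $\Bbbk$ in the inputs and earlier results. The cost is the largest number of steps on a path. A tree \emph{decides} a property on a set of inputs if on each of them it answers correctly without dividing by zero. This is the usual model of computation trees with nonscalar cost \cite[Chapter~4]{BCS}.

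In a \emph{matrix program} the inputs are $n\times n$ matrices, a constant $c\in\Bbbk$ stands for $cI$, and pivots have to be invertible. A \emph{matrix tree} may also test whether an affine form is symmetric positive definite.

Let $\FF=\Bbbk[\xi]$ be separable of degree $d\ge2$, and let $f$ be the minimal polynomial of $\xi$, with roots $\alpha_1,\dots,\alpha_d$. The \emph{Galois group} of $\FF$ will mean that of $f$, as a subgroup of $S_d$. A matrix $X=\sum_{l=0}^{d-1}C_l\xi^l\in\FF^{n\times n}$ is given by its coordinates $C_l\in\Bbbk^{n\times n}$, and its \emph{conjugates} are $X_j=\sum_lC_l\alpha_j^l$. We call $\FF$ \emph{totally real} if $\Bbbk\subseteq\RR$ and all $\alpha_j$ are real. In that case $X$ is \emph{positive definite} if every $X_j$ is symmetric positive definite, and $\kappa(X)$ is the condition number of $X_1\oplus\dots\oplus X_d$. Norms and condition numbers are spectral.

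We write $x^\beta=x_1^{\beta_1}\cdots x_m^{\beta_m}$ and $t^wy=(t^{w_1}y_1,\dots,t^{w_m}y_m)$. A permutation acts on vectors by $(\sigma\beta)_{\sigma(j)}=\beta_j$. The \emph{support} of a polynomial is the set of exponents of its monomials, and its \emph{Newton polytope} is the convex hull of the support.

\section{Frobenius inversion in arbitrary degree}\label{sec:upper}

This section supplies the upper bounds. We assume throughout it that $\Bbbk$ is infinite.

\subsection{Block Hankel elimination}

Let $M_0,M_1,\ldots\in\Bbbk^{n\times n}$ and let $H_j=(M_{r+l})_{r,l=0}^{j-1}$ be the associated block Hankel matrices. For a polynomial $P=\sum_rR_rz^r$ with coefficients in $\Bbbk^{n\times n}$, put $\langle P\rangle_l=\sum_rR_rM_{r+l}$. Starting from $P_{-1}=0$, $P_0=I$, and $V_0=0$, define
\begin{equation}\label{eq:rec}
\begin{gathered}
D_j=\langle P_j\rangle_j,\qquad V_j=D_jD_{j-1}^{-1}\quad(j\ge1),\qquad U_j=\bigl(\langle P_j\rangle_{j+1}-V_j\langle P_{j-1}\rangle_j\bigr)D_j^{-1},\\
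\begin{bmatrix}P_{j+1}\\P_j\end{bmatrix}=Q_j\begin{bmatrix}P_j\\P_{j-1}\end{bmatrix},\qquad Q_j=\begin{bmatrix}zI-U_j&-V_j\\I&0\end{bmatrix},
\end{gathered}
\end{equation}
for as long as the inverses exist.

\begin{lemma}\label{lem:schur}
Suppose $D_0,\dots,D_{j-1}$ are invertible. Then $P_j$ is monic of degree $j$ and $\langle P_j\rangle_l=0$ for $0\le l<j$. Moreover $H_j$ is invertible and $D_j$ is its Schur complement in $H_{j+1}$.
\end{lemma}
\begin{proof}
We use induction on $j$. By \eqref{eq:rec},
\[
\langle P_{j+1}\rangle_l=\langle P_j\rangle_{l+1}-U_j\langle P_j\rangle_l-V_j\langle P_{j-1}\rangle_l .
\]
For $l\le j-2$ all three terms vanish. For $l=j-1$ and $l=j$ the right side vanishes by the choice of $V_j$ and $U_j$ respectively. Thus the block row of coefficients of $P_j$, which ends in $I$, multiplies $H_{j+1}$ to $[0,\dots,0,D_j]$. This identifies $D_j$ as the Schur complement, and gives $\det H_{j+1}=\det H_j\det D_j$.
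\end{proof}

To evaluate \eqref{eq:rec} quickly, let $S_{j,l}$ be the block column with entries $\langle P_j\rangle_l$ and $\langle P_{j-1}\rangle_l$. If $Q_{j+h-1}\cdots Q_j=\sum_{r=0}^hR_rz^r$, then
\begin{equation}\label{eq:shift}
S_{j+h,l}=\sum_{r=0}^hR_rS_{j,l+r}.
\end{equation}

\begin{algorithm}[!htb]
\caption{\textsc{Reduce}$(j,m)$}\label{alg:reduce}
\begin{algorithmic}[1]
\Require $S_{j,l}$ for $j\le l\le j+2m-1$, and $D_{j-1}^{-1}$ if $j\ge1$
\State if $m=1$, compute and store $D_j^{-1}$, and return $Q_j$ from \eqref{eq:rec};
\State set $h=\lfloor m/2\rfloor$ and $R=\textsc{Reduce}(j,h)$;
\State compute $S_{j+h,l}$ for $j+h\le l\le j+2m-h-1$ from \eqref{eq:shift};\label{step:shift}
\State set $R'=\textsc{Reduce}(j+h,m-h)$ and return $R'R$;\label{step:prod}
\Ensure $Q_{j+m-1}\cdots Q_j$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:reduce}
If $H_1,\dots,H_d$ are invertible, then \textsc{Reduce}$(0,d)$ computes $P_{d-1}$ and $P_d$ from $M_0,\dots,M_{2d-1}$ with $O(d\log d)$ matrix multiplications and $d$ matrix inversions. Its pivots are $D_0,\dots,D_{d-1}$, in this order.
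\end{lemma}
\begin{proof}
Line~\ref{step:shift} uses only $S_{j,l}$ with $j\le l\le j+2m-1$, and it produces exactly the input of the second call. Lines~\ref{step:shift} and \ref{step:prod} amount to twelve products of polynomials of degree $O(m)$ with coefficients in $\Bbbk^{n\times n}$. Each takes $O(m)$ matrix multiplications, by evaluation at points of $\Bbbk$ and interpolation. Hence the number of multiplications satisfies $c(m)\le c(\lfloor m/2\rfloor)+c(\lceil m/2\rceil)+O(m)$. The first block column of the output consists of $P_d$ and $P_{d-1}$.
\end{proof}

\subsection{Inversion and definiteness}

Given $X\in\FF^{n\times n}$, we take $M_l=\Tr(\xi^lX)$, where the field trace is applied entrywise. These are linear forms in the coordinates of $X$. With the Vandermonde matrix $W=(\alpha_j^{l})$, whose rows are indexed by $l=0,\dots,d-1$, we have
\begin{equation}\label{eq:cong}
H_d=(W\otimes I)(X_1\oplus\dots\oplus X_d)(W\otimes I)^\tp .
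\end{equation}

\begin{proposition}[Frobenius inversion in degree $d$]\label{prop:upper}
Let $\FF$ be a separable extension of degree $d$ of an infinite field $\Bbbk$. For all $X$ in a nonempty Zariski open subset of $\FF^{n\times n}\cong\Bbbk^{dn^2}$,
\begin{equation}\label{eq:inv}
X^{-1}=f'(\xi)\,D_{d-1}^{-1}P_{d-1}(\xi),
\end{equation}
and this takes $d$ inversions and $O(d\log d)$ multiplications in $\Bbbk^{n\times n}$. If $\FF$ is totally real, then:
\begin{enumerate}[\normalfont(i)]
\item the algorithm succeeds for every positive definite $X$, and its pivots satisfy $\kappa(D_j)\le\kappa(W)^2\kappa(X)$;
\item a matrix tree over $\Bbbk$ of cost $O(d\log d)$ decides if a symmetric $X$ is positive definite.
\end{enumerate}
\end{proposition}
\begin{proof}
For $n=1$, the Cauchy--Binet formula and \eqref{eq:cong} show that the coefficient of $X_1\cdots X_j$ in $\det H_j$ is the square of a nonzero Vandermonde determinant. Taking multiples of $I$, we see that for every $n$ and $j\le d$, $\det H_j$ is a nonzero polynomial in the coordinates of $X$. So $H_1,\dots,H_d$ are invertible on a nonempty open set.

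On this set, Lemma~\ref{lem:schur} says that $\Tr(\xi^lP_{d-1}(\xi)X)$ is $0$ for $0\le l<d-1$ and $D_{d-1}$ for $l=d-1$. By Euler's formula, $\Tr(\xi^lD_{d-1}/f'(\xi))$ has the same values. The trace form is nondegenerate, so $P_{d-1}(\xi)X=D_{d-1}/f'(\xi)$, which is \eqref{eq:inv}. Evaluating it takes at most $d$ multiplications beyond those of Lemma~\ref{lem:reduce}.

In the totally real case, \eqref{eq:cong} shows that a symmetric $X$ is positive definite if and only if $H_d$ is. This holds if and only if $D_0,D_1,\dots,D_{d-1}$ are successively positive definite, so we get (ii) by testing each pivot before inverting it. When $H_d$ is positive definite, the eigenvalues of each $D_j$ lie between the extreme eigenvalues of $H_d$, and (i) follows from \eqref{eq:cong}.
\end{proof}

For $f=z^2+\tau$ and $X=A+\xi B$ we get $D_0=2A$ and $D_1=-2\tau(A+\tau BA^{-1}B)$, and \eqref{eq:inv} becomes \eqref{eq:frob}. For separable towers over an infinite field, Proposition~\ref{prop:upper} lowers the number of multiplications in \cite[Section~2.4]{DLY} from order $d^{\log_23}$ to order $d\log d$.

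\section{Testing definiteness over the base field}\label{sec:galois}

From now on $\Bbbk\subseteq\RR$.

\subsection{Symmetric families of inputs}

Let $\alpha_1,\dots,\alpha_m$ be distinct real numbers. Let $G\subseteq S_m$ be a group such that each $\sigma\in G$ is induced by a $\Bbbk$-automorphism $\alpha_j\mapsto\alpha_{\sigma(j)}$ of $\Bbbk(\alpha)=\Bbbk(\alpha_1,\dots,\alpha_m)$. Extend this action to $\Bbbk(\alpha)[x_1,\dots,x_m]$ by $x_j\mapsto x_{\sigma(j)}$. A \emph{$G$-family over $\Bbbk$} is an affine map $a\colon\RR^m\to\RR^N$ whose coordinates are $G$-invariant elements of $\Bbbk(\alpha)[x]$. We write $\Bbbk[a]\subseteq\RR[x]$ for the ring that these coordinates generate over $\Bbbk$.

\begin{lemma}\label{lem:support}
If $a$ is a $G$-family over $\Bbbk$, then every $p\in\Bbbk[a]$ has $G$-invariant support.
\end{lemma}
\begin{proof}
The polynomial $p=\sum_\beta c_\beta x^\beta$ is fixed by each $\sigma\in G$, so $c_{\sigma\beta}=\sigma(c_\beta)$.
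\end{proof}

\begin{example}[Totally real extensions]\label{ex:field}
Let $\FF$ be totally real with Galois group $G$, and let $m=d$. Let $a(x)$ be the vector of coefficients of
\[
\sum_{j=1}^dx_j\prod_{l\ne j}\frac{z-\alpha_l}{\alpha_j-\alpha_l}.
\]
This is a $G$-family over $\Bbbk$. If $x$ is the vector of conjugates of $\chi\in\FF$, then $a(x)$ is the vector of coordinates of $\chi$. Such $x$ are dense in $\RR^d$, being the image of $\Bbbk^d$ under an invertible real matrix.
\end{example}

\begin{example}[Generic nodes]\label{ex:generic}
Let $\alpha_1,\dots,\alpha_m$ be algebraically independent over $\Bbbk$. Then every permutation is induced by an automorphism. So any list of polynomials in $\mathbb{Q}[\alpha,x]$ that are affine in $x$ and symmetric in the pairs $(\alpha_j,x_j)$ is an $S_m$-family over $\Bbbk$.
\end{example}

\subsection{The lower bound}

\begin{theorem}[Galois bound]\label{thm:galois}
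Let $a$ be a $G$-family over $\Bbbk$, and let $\mathcal{D}\subseteq\RR^m$ be dense in a neighborhood of the origin. Suppose a tree over $\Bbbk$ decides, on the inputs $a(x)$ with $x\in\mathcal{D}$, whether $x_1,\dots,x_m$ are all positive. Then its cost is at least $\log_2\lvert G\rvert$.
\end{theorem}
\begin{proof}
\underline{Step 1:} \emph{Leading monomials.} Substitute $a(x)$ for the input and ignore all nodes below a division whose pivot is identically zero in $x$. Every remaining result, pivot, and tested form is a quotient of two elements of $\Bbbk[a]$. Fix one such representation for each. Let $b\ge2$ be an integer larger than every exponent in these finitely many numerators and denominators, and put $w=(b,b^2,\dots,b^m)$.

Let $p=\sum_\beta c_\beta x^\beta$ be one of the nonzero numerators or denominators. Its exponents have distinct weights $\langle w,\beta\rangle$. For $\sigma\in G$,
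\[
p(t^{\sigma w}y)=\sum_\beta c_{\sigma\beta}\,t^{\langle w,\beta\rangle}y^{\sigma\beta},
\]
and by Lemma~\ref{lem:support}, $c_{\sigma\beta}\ne0$ if and only if $c_\beta\ne0$. So the lowest power of $t$ comes from a single $\beta$, which does not depend on $\sigma$. Taking quotients, each nonzero result, pivot, or tested form $g$ has an exponent $\beta_g\in\mathbb{Z}^m$ and nonzero real numbers $c_{g,\sigma}$ such that
\begin{equation}\label{eq:lead}
g(t^{\sigma w}y)=t^{\langle w,\beta_g\rangle}\bigl(c_{g,\sigma}\,y^{\sigma\beta_g}+O(t)\bigr)\qquad\text{for all }\sigma\in G.
\end{equation}
The expression in parentheses is holomorphic in $(t,y)$ near $\{0\}\times(\CC^\times)^m$. For $y$ in a compact subset of $(\CC^\times)^m$ and small $t>0$, none of the nonzero numerators and denominators vanishes at $t^{\sigma w}y$. We write $c_g$ for $c_{g,\mathrm{id}}$.

\underline{Step 2:} \emph{Independent tests.} Let $\pi$ be the path from the root that at a test of $g$ follows the sign of $c_g$, or the zero branch if $g$ is identically zero. Call $y\in\{\pm1\}^m$ \emph{admissible} if $y^{\beta_g}=1$ for every nonzero $g$ tested on $\pi$. If $y$ is admissible and $t>0$ is small, then by \eqref{eq:lead} the input $a(x)$ follows $\pi$ for all $x$ close enough to $t^wy$. Some of these $x$ lie in $\mathcal{D}$ and have the same signs as $y$.

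The vector $y=(1,\dots,1)$ is admissible. Hence $\pi$ meets no identically zero pivot and ends in an accepting leaf. It follows that no other $y$ is admissible, since otherwise the tree would accept a point of $\mathcal{D}$ with a negative coordinate. Writing $y_j=(-1)^{e_j}$, this says that no nonzero $e\in(\mathbb{Z}/2)^m$ is orthogonal modulo $2$ to all the $\beta_g$. So there are nonzero functions $g_1,\dots,g_m$ tested on $\pi$ whose exponents $\gamma_l=\beta_{g_l}$ have odd determinant. In particular $\gamma_1,\dots,\gamma_m$ are linearly independent.

\underline{Step 3:} \emph{One solution for each group element.} For small $t>0$, consider the equations
\begin{equation}\label{eq:system}
g_l(x)=t^{\langle w,\gamma_l\rangle},\qquad l=1,\dots,m,
\end{equation}
in $x\in\CC^m$. Fix $\sigma\in G$ and substitute $x=t^{\sigma w}y$. By \eqref{eq:lead}, the equations become
\[
c_{g_l,\sigma}\,y^{\sigma\gamma_l}+O(t)=1,\qquad l=1,\dots,m.
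\]
At $t=0$ they have a solution $y_\sigma\in(\CC^\times)^m$, found by taking logarithms and solving a nonsingular linear system. The Jacobian at $y_\sigma$ with respect to $\log y$ has rows $\sigma\gamma_l$, so it is invertible. By the implicit function theorem, for small $t$ there is a solution $y_\sigma(t)$ with invertible Jacobian, and $y_\sigma(t)\to y_\sigma$ as $t\to0$. Thus $x_\sigma=t^{\sigma w}y_\sigma(t)$ is an isolated solution of \eqref{eq:system}.

The entries of $w$ are distinct, so the vectors $\sigma w$ are distinct. We can therefore fix $t$ so small that the $\lvert G\rvert$ points $x_\sigma$ are distinct and the steps on $\pi$, regarded as a program over $\CC$, are executable at each $a(x_\sigma)$.

\underline{Step 4:} \emph{B\'ezout's inequality.} Let $u_1,\dots,u_s$ be the steps on $\pi$. In the variables $(x,u)\in\CC^{m+s}$, impose the equation $u_r=\ell_r\ell_r'$ or $u_r\ell_r'=\ell_r$ for each step. These have degree at most two, because $a$ is affine. Impose also \eqref{eq:system}, which is linear in $(x,u)$ because tested forms are affine. Let $u_\sigma$ be the vector of results at $x_\sigma$. No pivot vanishes at $(x_\sigma,u_\sigma)$, so near this point the first $s$ equations determine $u$ as the vector of results at $x$. Hence the $(x_\sigma,u_\sigma)$ are $\lvert G\rvert$ isolated solutions. A polynomial system has at most as many isolated solutions as the product of the degrees of its equations \cite[Chapter~8]{BCS}, so $\lvert G\rvert\le2^s$.
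\end{proof}

\begin{corollary}[Complexity of definiteness]\label{cor:field}
Let $\FF$ be a totally real extension of $\Bbbk$ of degree $d$ with Galois group $G$, and let $n\ge1$. Any tree or matrix tree over $\Bbbk$ that decides whether a symmetric $X\in\FF^{n\times n}$ is positive definite has cost at least $\log_2\lvert G\rvert$. If $G=S_d$, the least cost of such a matrix tree is $\Theta(d\log d)$.
\end{corollary}
\begin{proof}
Restrict to $X=\chi I$ with $\chi\in\FF$. In a matrix tree all intermediate matrices are then multiples of $I$. In either case we get a tree of no greater cost that decides whether all conjugates of $\chi$ are positive. Apply Theorem~\ref{thm:galois} to Example~\ref{ex:field}. The upper bound is Proposition~\ref{prop:upper}(ii).
\end{proof}

There are explicit examples over $\mathbb{Q}$ in every degree. The Laguerre polynomial of degree $d$ has real roots, and Schur showed that its Galois group is $S_d$ \cite{Schur}.

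\section{Real roots, stability, and structured matrices}\label{sec:classical}

We now allow arbitrary real constants. Polynomials are given by their coefficients and matrices by their entries.

\begin{theorem}[Optimality of the Sturm and Routh--Hurwitz tests]\label{thm:classical}
Let $d\ge2$. Any tree over $\RR$ that decides one of the following properties has cost at least $\log_2(\lfloor d/2\rfloor!)=\frac12d\log_2d-O(d)$:
\begin{enumerate}[\normalfont(i)]
\item a monic real polynomial of degree $d$, with $d$ even, has no real root;
\item a monic real polynomial of degree $d$ has only real roots;
\item a monic real polynomial of degree $d$ has all its roots in the open left half-plane;
\item a real symmetric $d\times d$ Toeplitz matrix is positive definite;
\item a real $d\times d$ Hankel matrix is positive definite.
\end{enumerate}
In {\normalfont(v)} the cost is at least $\log_2(d!)$. Each property is decided by a tree of cost $O(d\log d)$.
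\end{theorem}
\begin{proof}
Let $\Bbbk$ be the field generated by the finitely many constants of the tree. Let $m=d$ in (v) and $m=\lfloor d/2\rfloor$ otherwise. As $\Bbbk$ is countable, we may choose $\alpha_1,\dots,\alpha_m\in(0,1)$ algebraically independent over $\Bbbk$. In each case we give a family as in Example~\ref{ex:generic} such that, for small $x$ with no zero coordinate, the property holds if and only if all $x_j>0$. Theorem~\ref{thm:galois} then gives the bound $\log_2(m!)$. Put
\[
q=\prod_{j=1}^m(z-\alpha_j),\qquad q_j=\frac{q}{z-\alpha_j}.
\]

\underline{Case (i):} Take
\[
p_x=q^2+\sum_{j=1}^mx_jq_j^2 .
\]
Then $p_x(\alpha_j)=x_jq_j(\alpha_j)^2$. If all $x_j>0$, then $p_x$ is positive at the $\alpha_j$, and it is at least $q^2>0$ elsewhere on $\RR$. If some $x_j<0$, then the monic polynomial $p_x$ takes a negative value and so has a real root.

\underline{Case (ii):} Take $p_{-x}$, multiplied by $z+1$ if $d$ is odd. Fix disjoint closed discs of radius $\varepsilon$ centered at the $\alpha_j$. For small $x$, the polynomial $p_{-x}$ has exactly two roots in each disc and is positive at $\alpha_j\pm\varepsilon$. If $x_j>0$, then $p_{-x}(\alpha_j)<0$, so both roots in the $j$th disc are real. If $x_j<0$, then for real $z$ in that disc,
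\[
\frac{p_{-x}(z)}{q_j(z)^2}=(z-\alpha_j)^2\Bigl(1-\sum_{l\ne j}\frac{x_l}{(z-\alpha_l)^2}\Bigr)-x_j>0,
\]
so neither is real.

\underline{Case (iii):} Take
\[
\prod_{j=1}^m(z^2+\alpha_j)+z\sum_{j=1}^mx_j\prod_{l\ne j}(z^2+\alpha_l),
\]
multiplied by $z+1$ if $d$ is odd. For small $x$, the roots of the displayed polynomial are $z_1,\dots,z_m$ and their complex conjugates, where $z_j\to i\sqrt{\alpha_j}$ as $x\to0$. They satisfy
\[
(z_j^2+\alpha_j)\Bigl(1+z_j\sum_{l\ne j}\frac{x_l}{z_j^2+\alpha_l}\Bigr)=-x_jz_j .
\]
Dividing by $z_j+i\sqrt{\alpha_j}$ and by the second factor gives $z_j-i\sqrt{\alpha_j}=-x_j\bigl(\frac12+o(1)\bigr)$. So $z_j$ has negative real part if and only if $x_j>0$.

\underline{Case (iv):} Write $\alpha_j=\cos\theta_j$ with $0<\theta_j<\pi/2$. Let $\eta=0$ if $d$ is even and $\eta=1/(2d)$ if $d$ is odd. Let $T(x)$ have $(r,l)$ entry
\[
\eta+\sum_{j=1}^mx_j\cos\bigl((r-l)\theta_j\bigr).
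\]
This lies in $\mathbb{Q}[\alpha,x]$, since the cosine is a Chebyshev polynomial in $\alpha_j$. Let $W$ be the invertible Vandermonde matrix with columns $(1,\zeta,\dots,\zeta^{d-1})^\tp$, where $\zeta$ runs through the $e^{\pm i\theta_j}$, and also $1$ if $d$ is odd. Then
\begin{equation}\label{eq:vand}
T(x)=W\Lambda(x)W^\ha ,
\end{equation}
where $\Lambda(x)$ is diagonal and contains each $x_j/2$ twice, and also $\eta$ if $d$ is odd. So $T(x)$ is positive definite if and only if all $x_j>0$.

\underline{Case (v):} Let $T(x)$ have $(r,l)$ entry $\sum_jx_j\alpha_j^{r+l}$ for $0\le r,l<d$. Then \eqref{eq:vand} holds with nodes $\zeta=\alpha_1,\dots,\alpha_d$ and $\Lambda(x)=\diag(x)$.

The upper bounds are known. By Sturm's theorem, the Cauchy index of a rational function of degree at most $d$ is determined by the degrees and leading coefficients in the Euclidean algorithm. These can be found at cost $O(d\log d)$; see \cite{Strassen83}, \cite[Chapter~3]{BCS}, and \cite{LR01}. The index of $p'/p$ is the number of distinct real roots of $p$. Comparing it with $0$ decides (i), and comparing it with $d-\deg\gcd(p,p')$ decides (ii). The Routh--Hurwitz theorem expresses (iii) through one Cauchy index \cite[Chapter~XV]{Gantmacher}. For (v), run Algorithm~\ref{alg:reduce} with $n=1$ and $M_{2d-1}=0$, testing each pivot. Finally, a fixed Hermitian congruence, the Frobenius--Fischer transformation \cite{Iohvidov}, takes symmetric Toeplitz matrices to real Hankel matrices. It is linear, so it reduces (iv) to (v) at no cost.
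\end{proof}

In particular, counting the real roots of a polynomial of even degree $d$, computing a Cauchy index in degree at most $d$, and computing the inertia of a symmetric Toeplitz or Hankel matrix of order $d$ all have cost $\Omega(d\log d)$.

\section{Computing inverses with well-conditioned pivots}\label{sec:inv}

A program has no tests, so Step~2 of the proof of Theorem~\ref{thm:galois} is not available. We replace it with the following observation. An inversion program must eventually fail whenever some conjugate $x_j$ vanishes, and if it avoids small pivots then it can only reach this state a few conjugates at a time. We will measure the resulting complexity by the vertices of a Newton polytope.

\subsection{Vertices of Newton polytopes}

\begin{lemma}\label{lem:vertices}
Let $h\in\CC[x_1,\dots,x_m]$ be nonzero and let $\Omega=\{x\in(\CC^\times)^m:h(x)\ne0\}$. The number of vertices of the Newton polytope of $h$ is at most the $m$th Betti number of $\Omega$.
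\end{lemma}
\begin{proof}
Write $h=\sum_\beta c_\beta x^\beta$. For a vertex $\gamma$, choose $w$ such that $\langle w,\beta-\gamma\rangle>0$ for all other $\beta$ in the support. Let $\Gamma_\gamma$ be the torus $\lvert x_j\rvert=t^{w_j}$, $j=1,\dots,m$. For small $t>0$ we have $\lvert c_\gamma x^\gamma\rvert>\sum_{\beta\ne\gamma}\lvert c_\beta x^\beta\rvert$ on $\Gamma_\gamma$, so $\Gamma_\gamma\subseteq\Omega$. For any vertex $\delta$, the series
\[
\frac{x^\delta}{h}=\frac{x^{\delta-\gamma}}{c_\gamma}\sum_{l=0}^\infty\Bigl(-\sum_{\beta\ne\gamma}\frac{c_\beta}{c_\gamma}x^{\beta-\gamma}\Bigr)^l
\]
converges absolutely and uniformly on $\Gamma_\gamma$. All its monomials have positive $w$-weight, except for the term $l=0$ when $\delta=\gamma$. Hence
\[
\frac1{(2\pi i)^m}\int_{\Gamma_\gamma}\frac{x^\delta}{h}\,\frac{dx_1\wedge\dots\wedge dx_m}{x_1\cdots x_m}=\begin{cases}1/c_\gamma&\text{if }\delta=\gamma,\\0&\text{otherwise.}\end{cases}
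\]
The integrands are holomorphic $m$-forms on $\Omega$ and thus closed. So the cycles $\Gamma_\gamma$ are linearly independent in $H_m(\Omega;\CC)$.
\end{proof}

\begin{lemma}\label{lem:milnor}
Let $a\colon\CC^m\to\CC^N$ be affine and let $h$ be a nonzero polynomial. Suppose a program of cost $s$ is executable at $a(x)$ if and only if $h(x)\ne0$. Then the Newton polytope of $h$ has at most $81^{m+s}$ vertices.
\end{lemma}
\begin{proof}
In variables $(x,x',u,u')\in\CC^{2m+2s}$, impose $x_jx_j'=1$ for each $j$. For a multiplication step impose $u_r=\ell_r\ell_r'$ and $u_r'=0$. For a division step impose $u_r'\ell_r'=1$ and $u_r=\ell_ru_r'$. The solution set is homeomorphic to the set $\Omega$ of Lemma~\ref{lem:vertices}. By Milnor's theorem \cite{Milnor}, the Betti numbers of a subset of $\RR^M$ defined by equations of degree at most two sum to at most $2\cdot3^{M-1}$. Here $M=4(m+s)$.
\end{proof}

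\subsection{Cost versus size of pivots}

\begin{theorem}[Programs without small pivots]\label{thm:pivots}
Let $a$ be an $S_m$-family over $\Bbbk$, let $c,\varepsilon>0$ and $K\ge1$, and let $\mathcal{D}$ be a dense subset of $(0,\varepsilon)^m$. Suppose a program over $\Bbbk$ satisfies the following:
\begin{enumerate}[\normalfont(a)]
\item it is not executable at $a(x)$ for any $x\in\CC^m$ with a zero coordinate;
\item for $x\in\mathcal{D}$ it is executable at $a(x)$, and every pivot has absolute value at least $c(\min_jx_j)^K$.
\end{enumerate}
Then its cost is at least $m\log_{81}\bigl(m/(221K)\bigr)$.
\end{theorem}
\begin{proof}
Let $s$ be the cost. We define $h_0,\dots,h_s\in\Bbbk[a]$ so that the first $r$ steps are executable at $a(x)$ exactly when $h_r(x)\ne0$, and their results lie in $\Bbbk[a][1/h_r]$. Put $h_0=1$. If step $r$ is a multiplication, put $h_r=h_{r-1}$. If it is a division, write its pivot as $g=p/h_{r-1}^e$ with $p\in\Bbbk[a]$ and put $h_r=h_{r-1}p$. By (b), no $h_r$ is the zero polynomial.

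Let $\varphi_r$ be the least number of distinct variables in a monomial of $h_r$. Then $\varphi_0=0$. By (a), $h_s$ is divisible by $x_1\cdots x_m$, so $\varphi_s=m$.

\underline{Step 1:} \emph{Least monomials.} For $\sigma\in S_m$, order the monomials lexicographically, comparing first the exponents of $x_{\sigma(m)}$, then those of $x_{\sigma(m-1)}$, and so on. Let $\mu_\sigma(p)$ be the least monomial of a nonzero polynomial $p$. Its exponent is a vertex of the Newton polytope of $p$, and $\mu_\sigma$ is multiplicative. By Lemma~\ref{lem:support}, $h_r$ has a monomial in $x_{\sigma(1)},\dots,x_{\sigma(\varphi_r)}$ alone. So $\mu_\sigma(h_r)$ contains no other variable. As it contains at least $\varphi_r$ variables,
\begin{equation}\label{eq:vars}
\text{the variables in $\mu_\sigma(h_r)$ are exactly } x_{\sigma(1)},\dots,x_{\sigma(\varphi_r)}.
\end{equation}
Since $h_{r-1}$ divides $h_r$, it follows that $\varphi_{r-1}\le\varphi_r$.

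\underline{Step 2:} \emph{We have $\varphi_r-\varphi_{r-1}\le K$.} Put $j=\varphi_{r-1}$ and suppose $\varphi_r>j$. Then step $r$ is a division, with pivot $g=h_r/h_{r-1}^{e+1}$. By \eqref{eq:vars}, $h_{r-1}$ does not vanish identically on $\RR^j\times\{0\}$. Choose $y\in(0,\varepsilon)^j$ with $h_{r-1}(y,0)\ne0$, and let $x(t)=(y,t,\dots,t)$. Every monomial of $h_r$ contains at least $\varphi_r-j$ of the last $m-j$ variables. Therefore
\[
g(x(t))=O(t^{\varphi_r-j})\qquad\text{as }t\to0.
\]
For small $t>0$ the function $g$ is continuous at $x(t)$, so (b) gives $\lvert g(x(t))\rvert\ge ct^K$. Hence $\varphi_r-j\le K$.

\underline{Step 3:} \emph{Counting vertices.} Suppose $\mu_\sigma(h_s)=\mu_\rho(h_s)$ with $\sigma,\rho\in S_m$. For any $r$, write $h_s=h_rp$, so that
\[
\mu_\sigma(h_r)\,\mu_\sigma(p)=\mu_\rho(h_r)\,\mu_\rho(p).
\]
In the order given by $\sigma$, each factor on the left is at most the corresponding factor on the right. So $\mu_\sigma(h_r)=\mu_\rho(h_r)$. By \eqref{eq:vars}, $\sigma$ and $\rho$ map $\{1,\dots,\varphi_r\}$ to the same set for every $r$. Given $\sigma$, the number of such $\rho$ is
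\[
\prod_{r=1}^s(\varphi_r-\varphi_{r-1})!\le\prod_{r=1}^sK^{\varphi_r-\varphi_{r-1}}=K^m .
\]
So the Newton polytope of $h_s$ has at least $m!/K^m$ vertices, and Lemma~\ref{lem:milnor} gives $81^{m+s}\ge m!/K^m$. The result follows from $m!\ge(m/2.72)^m$ and $81\cdot2.72<221$.
\end{proof}

\subsection{Matrices over a totally real extension}

Dai, Lim, and Ye assess \eqref{eq:frob} through the condition numbers of the matrices it inverts \cite[Section~3]{DLY}. Any bound on these by a fixed power of $\kappa(X)$ already forces the cost of Proposition~\ref{prop:upper}.

\begin{corollary}[Optimality of well-conditioned Frobenius inversion]\label{cor:inv}
Let $\FF$ be a totally real extension of $\Bbbk$ of degree $d$ with Galois group $S_d$. Let $n\ge2$, $C>0$, and $K\ge1$. Suppose a matrix program over $\Bbbk$ computes $X^{-1}$ for every positive definite $X\in\FF^{n\times n}$, with all pivots having condition number at most $C\kappa(X)^K$. Then its cost is at least $d\log_{81}\bigl(d/(221K)\bigr)$. For fixed $K$, the least cost of a matrix program that has this property for some $C$ is $\Theta(d\log d)$.
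\end{corollary}
\begin{proof}
Take $X=\diag(\chi,1,\dots,1)$, where the vector $x$ of conjugates of $\chi\in\FF$ lies in $(0,1)^d$. Then $\kappa(X)=1/\min_jx_j$. The matrix program acts on each diagonal entry as the same scalar program, which we apply to the family of Example~\ref{ex:field}. Each pivot has the form $\diag(g(x),g_0,\dots,g_0)$, where $g_0\ne0$ does not depend on $x$. Its condition number is at least $\lvert g_0/g(x)\rvert$, so
\[
\lvert g(x)\rvert\ge C^{-1}\lvert g_0\rvert\,(\min\nolimits_jx_j)^K .
\]
This is hypothesis (b) of Theorem~\ref{thm:pivots}. The conjugates $y_j(x)$ of the scalar output satisfy $x_jy_j(x)=1$ on a dense subset of $(0,1)^d$. They therefore satisfy it at every complex $x$ where the program is executable, which gives (a). The upper bound is Proposition~\ref{prop:upper}(i).
\end{proof}

The lower bound remains of order $d\log d$ even if $K$ is as large as $d^{1-\delta}$ for a fixed $\delta>0$. With real constants one would simply invert the $d$ conjugates, at cost $d$ and with $C=K=1$.

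\subsection{Toeplitz and Hankel systems}

As in Section~\ref{sec:classical}, the restriction on constants disappears when the nodes are part of the input. Let $e_1=(1,0,\dots,0)^\tp$.

\begin{corollary}[Superfast solvers]\label{cor:toeplitz}
Let $d\ge2$, $c>0$, and $K\ge1$. Suppose a program over $\RR$ solves $Ty=e_1$ for every real symmetric positive definite $d\times d$ Toeplitz matrix $T$ with $\lVert T\rVert\le1$, with all pivots at least $c\lambda_{\min}(T)^K$ in absolute value. Then its cost is at least $m\log_{81}\bigl(m/(221K)\bigr)$, where $m=\lfloor d/2\rfloor$. The same holds for Hankel matrices with $m=d$.
\end{corollary}
\begin{proof}
Let $\Bbbk$ be generated by the constants of the program, and take the family $T(x)$ from Case~(iv) or (v) of Theorem~\ref{thm:classical}. For small positive $x$ we have $\lVert T(x)\rVert\le1$, and \eqref{eq:vand} gives $\lambda_{\min}(T(x))\ge c'\min_jx_j$ for some $c'>0$. So hypothesis (b) of Theorem~\ref{thm:pivots} holds.

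The identity $T(x)y(x)=e_1$ extends to all complex $x$ where the program is executable. If such an $x$ had a zero coordinate, then by \eqref{eq:vand}, $e_1$ would lie in the span of $d-1$ columns of $W$. But $e_1$ is the Vandermonde column of the node $0$, and the nodes of $W$ are distinct and nonzero. This is a contradiction, so (a) holds.
\end{proof}

The Levinson algorithm divides only by Schur complements, so it meets the hypothesis with $c=K=1$. For Hankel matrices, Algorithm~\ref{alg:reduce} meets it at cost $O(d\log d)$. Indeed, by the Christoffel--Darboux formula, $y$ is the vector of coefficients of $\bigl(P_d(z)P_{d-1}(0)-P_{d-1}(z)P_d(0)\bigr)/(zD_{d-1})$.

\section{Conclusion}

Frobenius inversion keeps all its work in the base field. For a totally real extension with group $S_d$, this restriction makes definiteness testing and well-conditioned inversion costlier than multiplication by a factor of order $\log d$. The same obstruction determines the order of the multiplicative complexity of detecting a real root, where the hidden extension is the one that permutes the roots.

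Three questions remain open. We do not know whether Corollary~\ref{cor:inv} holds without the hypothesis on the pivots, whether $d\log d$ is the right order for small Galois groups such as those of quadratic towers, or whether randomization can beat Theorem~\ref{thm:classical}.

\end{document}
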